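# A Short Proof of the Local Convergence of a Q-Step Method for Solving Equations in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros and George established a ball of convergence, error bounds and a uniqueness region for a method made of a Newton step, a second step with a prescribed error bound, and q correctors. Their hypotheses are Lipschitz-type conditions on the first derivative near a solution where that derivative is invertible. We derive their theorem, with its misprinted indices corrected, from one integral identity, and keep the same radius and bounds. Each corrector is the midpoint of two chord steps, and a single term of the original majorant already bounds both. Under a further scalar inequality, the argument gives a radius independent of q. Two examples are included.

***Keywords*:** multi-step method, chord step, local convergence, Fréchet derivative, Banach space

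## 1. Introduction

Nonlinear equations are usually solved by iteration, and a local convergence theorem tells how close to a solution the iteration should start. Consider

$$F(x)=0, \tag{1}$$

where $F:D\subseteq B_1\to B_2$ is continuously Fréchet differentiable, $B_1$ and $B_2$ are nonzero Banach spaces, and $D$ is open and convex. For $q\in\mathbb N$, $x_0\in D$ and an iteration operator $\varphi_1:D^2\to B_1$, Argyros and George [1] studied the method

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n^{(0)}&=\varphi_1(x_n,y_n),\\
z_n^{(i+1)}&=z_n^{(i)}-\tfrac12\big(F'(x_n)^{-1}+F'(y_n)^{-1}\big)F(z_n^{(i)}),\qquad 0\le i\le q-1,\\
x_{n+1}&=z_n^{(q)}.
\end{aligned}\tag{2}
$$

We have cancelled a factor $F'(x_n)^{-1}F'(x_n)$ in their formula for the corrector.

The only earlier proof of their Theorem 2.1 that we know is the one in [1]. To estimate a corrector at a point $z$, it adds and subtracts a Newton step at $z$, which method (2) never takes. It then needs a Newton estimate at $z$, two identities for differences of inverses, and a bound on $F(z)$. The same device is used for a related method in [7].

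The proof below needs none of these steps. Write

$$T_u(v)=v-F'(u)^{-1}F(v)$$

for the chord step from $v$ with the derivative frozen at $u$. The corrector sends $v$ to the midpoint of $T_{x_n}(v)$ and $T_{y_n}(v)$. The Newton step is $T_{x_n}(x_n)$, and the solutions of (1) are the fixed points of $T_{x^*}$, where $x^*$ is the given solution. One formula for $T_u(v)$ therefore handles the correctors, the Newton step and uniqueness.

That formula is classical in the analysis of the chord and Shamanskii methods [4, 5], and its use for the Newton step and for uniqueness is standard [2, 8]. The closest estimate we know is that of Saxena and Jaiswal [6, Theorem 5.2], who obtain the chord bound used below for a two-step method with one frozen derivative. Our contribution is to reduce the theorem of [1] to this elementary bound, by taking midpoints and comparing with one term of the majorant. The only operator result we quote is the Banach lemma [3]: if $A$ is a bounded operator on a Banach space and $\|I-A\|\le a<1$, then $A$ is invertible and $\|A^{-1}\|\le 1/(1-a)$.

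Section 2 gives the conditions, the theorem and its proof. Section 3 gives the examples.

## 2. Local convergence analysis

Let $U(x,\mu)$ and $\bar U(x,\mu)$ be the open and closed balls with center $x$ and radius $\mu$. Fix $r>0$. Let $w_0$ on $[0,\infty)$ and $w,w_1,g_{-1}$ on $[0,r)$ be nonnegative nondecreasing functions.

The majorants of [1] are

$$g_{-2}(t)=\frac{\int_0^1 w((1-\theta)t)\,d\theta}{1-w_0(t)}$$

and, successively for $i=0,\dots,q-1$,

$$
g_i(t)=\left[g_k(s)+\left(\frac{w_0(t)+w_0(s)}{(1-w_0(t))(1-w_0(s))}+\frac12\,\frac{w_0(t)+w_0(\sigma)}{(1-w_0(t))(1-w_0(\sigma))}\right)\int_0^1w_1(\theta s)\,d\theta\right]g_{i-1}(t), \tag{3}
$$

where $s=g_{i-1}(t)t$ and $\sigma=g_k(t)t$. The definition printed in [1] has $k=i-2$, whereas the computation there leads to $k=-2$. We allow either choice.

We use the following conditions (C). Remark 2.2 matches them with the conditions (A) of [1].

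**(C₁)** On $[0,r)$ we have $w_0<1$ and $g_j<1$ for $j=-2,-1,\dots,q-1$.

**(C₂)** $F(x^*)=0$, $F'(x^*)^{-1}\in L(B_2,B_1)$, and $U:=U(x^*,r)\subseteq D$.

**(C₃)** For $x\in D$,
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le w_0(\|x-x^*\|).$$

**(C₄)** For $x,y\in U$ with $\|x-y\|<r$,
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|).$$

**(C₅)** Whenever $x\in U$ and $y=x-F'(x)^{-1}F(x)\in U$,
$$\|\varphi_1(x,y)-x^*\|\le g_{-1}(\|x-x^*\|)\,\|x-x^*\|.$$

**(C₆)** For $x\in U$,
$$\|F'(x^*)^{-1}F'(x)\|\le w_1(\|x-x^*\|).$$

By (C₁), $s,\sigma\le t$ at each stage of (3), so all denominators are positive. By induction, every $g_j$ is nonnegative and nondecreasing on $[0,r)$.

**Theorem 2.1** *Assume (C₁)–(C₆) and let $x_0\in U$. Then method (2) is well defined, all its iterates lie in $U$, and $x_n\to x^*$. With $t_n=\|x_n-x^*\|$, for every $n\ge0$,*

$$\|y_n-x^*\|\le g_{-2}(t_n)t_n\le t_n<r, \tag{4}$$

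$$\|z_n^{(i)}-x^*\|\le g_{i-1}(t_n)t_n\le t_n,\qquad 0\le i\le q. \tag{5}$$

*If $R\ge r$ and $\int_0^1w_0(\theta R)\,d\theta<1$, then $x^*$ is the only solution of (1) in $D\cap\bar U(x^*,R)$.*

**Proof.** Translate $x^*$ to the origin and replace $F$ by $F'(x^*)^{-1}F$. This preserves the method and the conditions, so we may assume $x^*=0$ and $F'(0)=I$. Then (C₆) gives $w_1\ge w_1(0)\ge\|I\|=1$.

For $u\in U$, the Banach lemma with (C₁) and (C₃) shows that $F'(u)$ is invertible and $\|F'(u)^{-1}\|\le 1/(1-w_0(\|u\|))$. For $v\in D$ we have $F(v)=\int_0^1F'(\theta v)v\,d\theta$, and hence

$$T_u(v)=F'(u)^{-1}\int_0^1\big(F'(u)-F'(\theta v)\big)v\,d\theta. \tag{6}$$

Let $x_n\in U$ and $t=t_n$. Identity (6) with $u=v=x_n$, together with (C₄), gives (4). Then (C₅) gives (5) for $i=0$.

Suppose (5) holds for some $i<q$, so that $v=z_n^{(i)}$ has norm at most $s=g_{i-1}(t)t$. For $u\in\{x_n,y_n\}$ we have $\|u\|\le t$, so $\|F'(u)-F'(\theta v)\|\le w_0(t)+w_0(s)$ by (C₃). Thus (6) yields

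$$\|z_n^{(i+1)}\|=\Big\|\frac{T_{x_n}(v)+T_{y_n}(v)}2\Big\|\le\frac{w_0(t)+w_0(s)}{1-w_0(t)}\,s\le g_i(t)\,t. \tag{7}$$

For the last inequality, keep only the term of (3) containing the first fraction, and use $w_1\ge1$ and $0<1-w_0(s)\le1$. This proves (5).

Taking $i=q$ gives $t_{n+1}\le g_{q-1}(t_n)t_n\le t_n$, so $x_{n+1}\in U$ and the argument applies for all $n$. Moreover, $t_n\le g_{q-1}(t_0)^n\,t_0\to0$.

Finally, let $a\in D\cap\bar U(0,R)$ satisfy $F(a)=0$. Identity (6) with $u=0$, together with (C₃), gives

$$\|a\|=\|T_0(a)\|\le\|a\|\int_0^1w_0(\theta R)\,d\theta,$$

so $a=0$. ∎

**Remark 2.2** Theorem 2.1 contains Theorem 2.1 of [1] and the uniqueness assertion in its proof. In this remark, labels preceded by "AG" refer to [1].

Extend the scalar functions of [1] to $t=0$ by their right limits. The bounds on $F'$ persist there by continuity. Condition (C₁) consists of AG(5) and AG(7), recorded in (A₃). Conditions (C₂)–(C₆) follow from (A₄)–(A₉), because $U$ lies in the sets $D_0$ and $D_1$ of [1]. Our (4) is AG(8). Our (5) is AG(9) for $i=0$ and AG(10) for $i\ge1$.

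Besides the choice of $k$ in (3), three misprints in [1] need a reading.

- AG(4) defines $r$ as a minimum of numbers $p_j$. The least positive roots $r_j$ of $g_j(t)=1$ are meant, as AG(7) and the examples there show. Our theorem allows every $r$ for which the conditions (C) hold.
- Condition (A₇) introduces $g_{-1}$ but displays $g_{-2}$. We use $g_{-1}$, as AG(13) does. The displayed inequality is the special case $g_{-1}=g_{-2}$.
- AG(10) has two unrelated indices. We pair $z_n^{(i+1)}$ with $g_i$, as AG(14) does. The pairing of $z_n^{(i)}$ with $g_i$ written in AG(18) is false in general, as Example 3.2 shows.

Since (7) discards most of (3), the same proof works with simpler majorants.

**Corollary 2.3** *Assume (C₂)–(C₅). Suppose that on $[0,r)$ the functions $w_0,g_{-2},g_{-1}$ are less than $1$ and*

$$\kappa(t):=\frac{w_0(t)+w_0(g_{-1}(t)t)}{1-w_0(t)}\le1.$$

*Then, for every $q$ and every $x_0\in U$, the conclusions of Theorem 2.1 hold with (3) replaced by $g_i=\kappa^{i+1}g_{-1}$.*

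**Proof.** These functions are nondecreasing and less than $1$. Apart from those two properties, (3) and (C₆) were used only for the last inequality in (7). Now $s=\kappa(t)^ig_{-1}(t)t\le g_{-1}(t)t$, so the left side of that inequality is at most $\kappa(t)s=g_i(t)t$. ∎

## 3. Numerical examples

In both examples $q\ge1$ and $\varphi_1(x,y)=y$. By the Newton estimate (4), we may take $g_{-1}=g_{-2}$.

**Example 3.1** We use the operator of [1, Example 3.2]. Let $B_1=B_2=C[0,1]$ with the maximum norm, $D=U(0,1)$, and

$$F(x)(\tau)=x(\tau)-5\int_0^1\tau\theta\,x(\theta)^3\,d\theta .$$

For $x^*=0$, take $w_0(t)=7.5t$, $w(t)=15t$ and $w_1(t)=2$, as in [1]. With $a=7.5t$,

$$g_{-2}(t)=g_{-1}(t)=\frac a{1-a},\qquad \kappa(t)=\frac a{(1-a)^2}.$$

Corollary 2.3 gives, for every $q$, the radius

$$r=\frac{3-\sqrt5}{15}\approx0.0509.$$

In comparison, formula (3) gives $g_0(2/45)=29/20>1$. With the same functions, the radius supplied by [1] for this method is therefore at most $2/45\approx0.0444$.

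**Example 3.2** Let $B_1=B_2=\mathbb R$, $D=(-1,1)$, $F(x)=x+x^2/2$ and $x^*=0$. Take $w_0(t)=w(t)=t$ and $w_1(t)=2$. Then

$$g_{-1}(t)=\frac t{2(1-t)},\qquad\kappa(t)=\frac{t(2-t)}{2(1-t)^2}.$$

Corollary 2.3 gives $r=1-1/\sqrt3\approx0.4226$ and $|x_{n+1}|=O(|x_n|^{q+2})$.

This exponent is exact. Indeed, $y_n=x_n^2/(2(1+x_n))$, and a corrector multiplies a number $v=O(x_n^2)$ by

$$1-\frac12\Big(\frac1{1+x_n}+\frac1{1+y_n}\Big)\Big(1+\frac v2\Big)=\frac{x_n}2+O(x_n^2).$$

Hence

$$z_n^{(i)}=2^{-i-1}x_n^{\,i+2}\,(1+O(x_n)),\qquad 0\le i\le q.$$

Formula (3) gives $g_i(t)t=O(t^{i+3})$, so $g_{i-1}$ cannot be replaced by $g_i$ in (5).

Here $\varphi_1$ has order $p=2$ and method (2) has order $p+q$. The order $p+2q$ quoted in the introduction of [1] thus does not hold in general for the corrector printed there. That order is not part of the theorem of [1].

## References

[1] I. K. Argyros, S. George. High convergence order q-step methods for solving equations and systems of equations. *Contemporary Mathematics (Singapore)*. 2020; 1(3): 119-126. doi:10.37256/cm.132020403.

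[2] O. P. Ferreira. Local convergence of Newton's method under majorant condition. arXiv:1002.4534; 2010.

[3] L. V. Kantorovich, G. P. Akilov. *Functional Analysis*. Oxford: Pergamon Press; 1982.

[4] C. T. Kelley. *Iterative Methods for Linear and Nonlinear Equations*. Philadelphia: SIAM; 1995.

[5] J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. New York: Academic Press; 1970.

[6] A. Saxena, J. P. Jaiswal. On the local convergence of two-step Newton type method in Banach spaces under generalized Lipschitz conditions. arXiv:2101.01361; 2021.

[7] A. Saxena, J. P. Jaiswal, K. R. Pardasani. Extended local convergence for seventh order method with ψ-continuity condition in Banach spaces. arXiv:2112.06177; 2021.

[8] X. Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* 2000; 20(1): 123-134.
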